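\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\widehat\beta}
\newcommand{\he}{\widehat\eta}
\newcommand{\LOO}{\mathrm{LOO}}
\newcommand{\SLOE}{\mathrm{SLOE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{SLOE at the Frontier: Signal Strength Estimation\\ Whenever the Logistic MLE Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference in high-dimensional logistic regression relies on an estimate of the corrupted signal strength, the variance of the fitted logit at a new input. For Gaussian features, Yadlowsky, Yun, McLean and D'Amour proved that a leave-one-out estimator and its fast approximation, SLOE, are consistent when the aspect ratio $p/n$ stays a fixed distance below the frontier at which the data become separable. We remove this restriction. Conditionally on the existence of the maximum likelihood estimator (MLE), both estimators recover the realized signal strength with vanishing relative error. This holds even in the critical window, where the MLE exists only with constant probability and its norm is nearly $\sqrt n$. The relative error of SLOE is at most $n^{-1/4}$ throughout, up to logarithms. We also determine when the deterministic prediction $\eta$ of Sur and Cand\`es remains valid. At distance $\eps$ from the frontier, $\eta$ grows like an explicit multiple of $\log\log(1/\eps)/(\eps\log(1/\eps))$, and the estimators are consistent for it in ratio if and only if $\eps\sqrt n\to\infty$. Inside the window we find their non-Gaussian limit law, and show that for a nonzero signal no estimator of $\eta$ is consistent.
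\end{abstract}

\section{Introduction}

Logistic regression relates a binary outcome $Y\in\{0,1\}$ to features $X\in\R^p$ through
\[
\P(Y=1\mid X)=g(\beta^\top X),\qquad g(t)=1/(1+e^{-t}).
\]
When $p$ is proportional to the sample size $n$, the textbook approximation to the law of the MLE $\hb$ fails. Sur and Cand\`es \cite{SC} found its replacement, which depends on the unknown signal strength $\operatorname{var}(\beta^\top X)$. Yadlowsky et al.\ \cite{SLOE} made the correction practical by expressing it through the corrupted signal strength $\eta^2$, the limit of $\operatorname{var}(\hb^\top X)$. Their main theorem is that the sample variance of the leave-one-out (LOO) logits converges to $\eta^2$. They deduce the same for SLOE, which needs only one fit.

That theorem requires the limit of $p/n$ to lie strictly below the separability frontier. Its proof uses that $\hb$ is bounded and that the Hessian is well conditioned, and both properties are lost at the frontier. Yet this is where the corrections are largest. Moreover, an analyst does not know the distance to the frontier, since it depends on the unknown signal strength. What the analyst can check is whether the MLE exists.

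We show that this check is enough. Both estimators track the signal strength of the fitted model all the way to the frontier, and through the window of width $n^{-1/2}$ in which existence is decided by chance. We also show that the deterministic target $\eta$ can be estimated up to the edge of this window and no further.

\section{Preliminaries}

This section fixes the model, recalls the frontier and the two estimators, and describes the existing guarantees.

\subsection{The Frontier and the Dimensionality Corrections}

We observe $n$ independent pairs $(X_i,Y_i)$ from the logistic model, with $X_i\sim N(0,\Sigma)$ and $\Sigma$ any positive definite matrix. Throughout the paper,
\[
\kappa_n:=p/n\to\kappa>0,\qquad \gamma_n:=(\beta^\top\Sigma\beta)^{1/2}\to\gamma\in[0,\infty).
\]
Let $\cE$ be the event that the MLE exists. On $\cE$, the \emph{realized} corrupted signal strength is
\[
r^2:=\hb^\top\Sigma\hb .
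\]

Write $x_\pm=\max(\pm x,0)$, and $\phi,\Phi$ for the standard normal density and distribution function. Let $Q_\gamma$ be the law of a pair $(V,Z)$, where $V$ has density $2g(\gamma v)\phi(v)$ and $Z$ is an independent standard normal. The frontier of Cand\`es and Sur \cite{CS} is
\[
h(\gamma)=\min_{s\in\R}\E(sV+Z)_-^2\le 1/2 .
\]
We have $\P(\cE)\to1$ if $\kappa<h(\gamma)$, and $\P(\cE)\to0$ if $\kappa>h(\gamma)$. We denote the minimizer by $s_\gamma$ and the signed distance to the frontier by
\[
\eps_n:=h(\gamma_n)-\kappa_n .
\]

Given $s\in\R$ and $\sigma,L>0$, define functions $U,W,m$ of $(V,Z)$ by
\begin{equation}\label{eq:UWm}
U=-(sV+Z),\qquad W=Lg(-m),\qquad m=\sigma(W-U).
\end{equation}
Equivalently, $m=\operatorname{prox}_{\sigma L\ell}(-\sigma U)$ for the loss $\ell(x)=\log(1+e^{-x})$. For a probability measure $M$ on $\R^2$, write $Mf$ or $M[f]$ for the integral of $f$. For $k>0$, consider the equations
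\begin{equation}\label{eq:sys}
M[WV]=0,\qquad M[Wm]=0,\qquad M[W^2]=k .
\end{equation}
They imply $M[WU]=-M[WZ]=k$. For $(M,k)=(Q_\gamma,\kappa)$ they are the equations of \cite{SC}, after a Gaussian integration by parts. In the notation of \cite{SLOE}, $s\sigma=\alpha\gamma$, $\sigma^2=\kappa\sigma_\star^2$ and $\sigma L=\lambda$. Koriyama and Bellec \cite[Theorem 2.7]{KB} proved that this system has exactly one solution if $\kappa<h(\gamma)$, and none otherwise. In the first case we set $\eta(\kappa,\gamma)=\sigma\sqrt{1+s^2}$. When $\eps_n>0$ we write $\eta_n=\eta(\kappa_n,\gamma_n)$.

\subsection{Estimating the Corrupted Signal Strength}

Let $\hb_{-i}$ be the MLE without observation $i$. The estimator $\he_\LOO^2$ is the empirical variance of the numbers $\hb_{-i}^\top X_i$. The estimator $\he_\SLOE^2$ is the empirical variance of their one-step approximations
\[
S_i=\hb^\top X_i-\omega_i\big(Y_i-g(\hb^\top X_i)\big),\qquad
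\omega_i=X_i^\top\Big(\sum_{j\ne i}g'(\hb^\top X_j)X_jX_j^\top\Big)^{-1}X_i .
\]
Theorem 1 of \cite{SLOE} and the proposition following it state that both converge in probability to $\eta(\kappa,\gamma)^2$ when $\kappa<h(\gamma)$. Their further conditions on $\Sigma$ and $\beta$ can be removed by the linear equivariance used in \cite{ZSC}.

Much more is now known below the frontier. Bellec \cite{B22} gave observable adjustments with error bounds for single-index models, including unpenalized fits of bounded size. Closest to our setting, Park and Lee \cite{PL} proved a root-$n$ central limit theorem for risk estimates built from adjusted logits of the unpenalized MLE. It holds uniformly on compact subsets of $\{\gamma>0,\ 0<\kappa<h(\gamma)\}$. The analyses of approximate leave-one-out in \cite{RM,B25} assume a curvature bound or a strongly convex penalty. The finite-sample risk bounds of \cite{CLM} need $n$ to exceed the threshold by a constant factor. We know of no earlier guarantee for these estimators that allows $\eps_n\to0$.

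\section{Signal Strength Estimation up to the Frontier}

We first describe the target near the frontier and then give the guarantees for the estimators. Two constants appear. With expectations under $Q_\gamma$,
\[
c_\gamma=\tfrac12\sqrt{1+s_\gamma^2}\;\E(s_\gamma V+Z)_-,\qquad
\tau_\gamma^2=h(\gamma)\big(1-h(\gamma)\big)+s_\gamma^2\,\E\big[V^2(s_\gamma V+Z)_-^2\big].
\]
For example, $c_0=1/\sqrt{8\pi}$ and $\tau_0=1/2$. All proofs are in the appendix.

\subsection{Growth of the Target}

\begin{proposition}\label{prop:growth}
If $\eps_n>0$ and $\eps_n\to0$, then $\eta_n/R(\eps_n)\to1$, where
\[
R(\eps):=c_\gamma\,\frac{\log\log(1/\eps)}{\eps\log(1/\eps)} .
\]
\end{proposition}

Since the target diverges, we measure accuracy by relative error.

\subsection{Guarantees for LOO and SLOE}

\begin{theorem}\label{thm:main}
We have $\P(\cE)=\Phi(\sqrt n\,\eps_n/\tau_\gamma)+o(1)$. Assume that $\liminf\P(\cE)>0$, and let $\he$ be either $\he_\LOO$ or $\he_\SLOE$. The following hold conditionally on $\cE$.
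\begin{enumerate}
\item[(a)] All $n$ leave-one-out MLEs exist with probability tending to one, and $\he/r\to1$ in probability.
\item[(b)] If $\sqrt n\,\eps_n\to\infty$, then $\he/\eta_n\to1$ in probability.
\item[(c)] If $\sqrt n\,\eps_n\to x\in\R$, then
\[
\frac{\log n}{\sqrt n\,\log\log n}\;\he\ \xrightarrow{d}\ \frac{2c_\gamma}{\Xi},
\]
where $\Xi$ is a $N(x,\tau_\gamma^2)$ variable conditioned to be positive.
\end{enumerate}
\end{theorem}

The result of \cite{SLOE} is the case of (b) in which $\eps_n$ has a positive limit. If $x>0$ in (c), then $\eta_n/\he$ converges in law to $\Xi/x$, which is not constant. If $\eps_n>0$ and $x=0$, it diverges. So among sequences with $\eps_n>0$, the condition in (b) is necessary as well as sufficient.

We do not claim the Gaussian profile of $\P(\cE)$ as new. It follows from Cover's formula \cite{Cover} when $\gamma_n=0$, and such profiles for conic phase transitions were established in \cite{GNP}.

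For SLOE, which is the estimator used in practice, part (a) comes with a rate.

\begin{proposition}\label{prop:rate}
Under the conditions of Theorem~\ref{thm:main}, $\P(\cE,\ r>\sqrt n)\to0$. Moreover, there is a constant $C$ such that for every fixed $d$,
\[
\P\Big(\cE,\ r\le\sqrt n,\ \big|\he_\SLOE^2/r^2-1\big|>(\log n)^C\sqrt{r/n}\Big)=O(n^{-d}).
\]
\end{proposition}

Up to logarithms, this bound is $n^{-1/2}$ at a fixed distance from the frontier, $(n\eps_n)^{-1/2}$ on the approach, and $n^{-1/4}$ in the window. The next result shows that the failure of (b) in the window is shared by every method.

\begin{proposition}\label{prop:lower}
Let $\gamma>0$ and $\sqrt n\,\eps_n\to x\in(0,\infty)$. No estimator, even one that knows $\Sigma$, is consistent in ratio for the respective value of $\eta_n$, conditionally on $\cE$, under both $\beta$ and $(1-n^{-1/2})\beta$.
\end{proposition}

\begin{remark}
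Since $g'(t)t^2$ is bounded, the Hessian of the negative log-likelihood in whitened coordinates has an eigenvalue of at most $Cn/r^2$. In the window this is polylogarithmic, whereas the Taylor expansion in \cite{SLOE} uses a lower bound of order $n$. We therefore do not compare $S_i$ with $\hb_{-i}^\top X_i$. Instead we compute the exact law of the fitted logits, shifted by a suitable random multiple of the residuals. The shifted logits behave like an independent sample whose empirical law solves \eqref{eq:sys} \emph{exactly}.

Several ingredients come from earlier work. The Kac--Rice formula was applied to empirical risks in \cite{MBB,AMS}. Bellec \cite{B25} studied the weights $\omega_i$ by conditioning on the fit and tracking the resulting Jacobian. Our summation over dimensions is modelled on the conic Steiner and kinematic formulas \cite{ALMT,MT}. The convex program in Lemma~\ref{lem:onto} is a version of the auxiliary problem of the Gaussian min-max theorem \cite{TOH}; see \cite{KB} for a population form. The leave-two-out covariance bound follows \cite{EK,SC,SLOE}.
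\end{remark}

\section{Application to Testing}

The same estimates give $p$-values that remain valid at the frontier. Let $\mathbf X$ be the $n\times p$ design matrix, and let $\widehat\sigma^2=p^{-1}\sum_i(S_i-\hb^\top X_i)^2$.

\begin{corollary}\label{cor:test}
Under the conditions of Theorem~\ref{thm:main}, if $\beta_j=0$, then conditionally on $\cE$,
\[
\sqrt{\frac{p}{n-p}}\;\frac{\hb_j}{\widehat\sigma\,[(\mathbf X^\top\mathbf X)^{-1}]_{jj}^{1/2}}\ \xrightarrow{d}\ N(0,1).
\]
\end{corollary}

This statistic uses only the SLOE logits and the design, and does not require solving \eqref{eq:sys}. Strictly below the frontier, statistics of this kind are due to Bellec \cite{B22}.

\section{Discussion}

\paragraph{Realized and Deterministic Targets}
Below the window, $r$ and $\eta_n$ are interchangeable. Inside it, $r$ is governed by how close the particular sample comes to being separable, and it varies by constant factors between samples. SLOE follows this variation, so the test in Corollary~\ref{cor:test} keeps its level even though $\eta_n$ cannot be estimated.

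\paragraph{Scope}
As in \cite{SLOE}, the features are Gaussian, there is no intercept, and $\gamma$ is finite. We prove a rate only for SLOE and do not claim that it is optimal. Because of the iterated logarithm, $R(\eps)$ should be read as a limit statement rather than a numerical approximation. Neither the estimators nor the test use it.

\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{AMS} K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
\bibitem{B22} P. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. arXiv:2204.06990.
\bibitem{B25} P. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624.
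\bibitem{Bob} S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1999.
\bibitem{CS} E. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.} 48, 2020.
\bibitem{CLM} H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\bibitem{Cover} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
\bibitem{EK} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
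\bibitem{GNP} L. Goldstein, I. Nourdin and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem{KB} T. Koriyama and P. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. \emph{ICML}, 2025. arXiv:2501.03163.
\bibitem{MBB} A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem{MT} M. McCoy and J. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 2014.
\bibitem{PL} S. Park and E. R. Lee. Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.
\bibitem{RM} K. Rahnama Rad and A. Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82, 2020.
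\bibitem{SC} P. Sur and E. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{PNAS} 116, 2019.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\bibitem{SLOE} S. Yadlowsky, T. Yun, C. McLean and A. D'Amour. SLOE: a faster method for statistical inference in high-dimensional logistic regression. arXiv:2103.12725.
\bibitem{ZSC} Q. Zhao, P. Sur and E. Cand\`es. The asymptotic distribution of the MLE in high-dimensional logistic models: arbitrary covariance. \emph{Bernoulli} 28, 2022.
\end{thebibliography}

\appendix
\section{Proofs}

The constants $C,c>0$ depend only on $(\kappa,\gamma)$ and may change from line to line, as may $\Lambda=(\log n)^C$. We take $n$ large, write $Q=Q_{\gamma_n}$, and use $|\cdot|$ for the Euclidean norm. A statement holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-d})$ for every $d$. It holds \emph{w.o.p.\ on $\cE$} if the intersection of its failure with $\cE$ is that unlikely. The lemmas are proved in Appendix~\ref{app:lemmas}.

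\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:growth}}

The event $\cE$, the quantity $r$ and both estimators are unchanged by an invertible linear map of the features. We may therefore take $\Sigma=I$ and $\beta=\gamma_ne_1$.

Let $A$ have rows $A_i=(2Y_i-1)X_i$. Then $A=[V,G]$, where the entries of $V\in\R^n$ are independent with density $2g(\gamma_nv)\phi(v)$, and $G$ is an independent standard Gaussian matrix. The MLE minimizes $\sum_i\ell(A_i^\top b)$. The signs $2Y_i-1$ are uniform and independent of $A$, and each LOO or SLOE logit is $2Y_i-1$ times a function of $A$. By Hoeffding's inequality, the squared mean of these logits is w.o.p.\ at most $\Lambda/n$ times their mean square. Hence we may replace both empirical variances by mean squares.

The proof has four steps. The first finds the exact law of the fit. The second expresses $r$ through a scalar gap $\Delta$. The third finds the law of $\Delta$, and the fourth treats $\he_\LOO$. The statements about $\he_\SLOE$ then follow from Proposition~\ref{prop:rate}, whose proof uses only the first three steps.

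\paragraph{Step 1: the law of the fit.}
For use in Step 4, we allow the loss $\ell_\nu(x)=\ell(x)-\nu x$ with $\nu\in\{0,n^{-2/3}\}$. Let $\cE_\nu$ be the event that $\sum_i\ell_\nu(A_i^\top b)$ has a minimizer. When $A$ has full column rank, the objective is strictly convex, and $\cE_\nu$ says that its recession function is positive:
\begin{equation}\label{eq:rec}
\sum_i(A_i^\top b)_->\nu\sum_iA_i^\top b\quad\text{for all }b\ne0 .
\end{equation}
In particular $\cE_\nu\subset\cE_0=\cE$.

Fix $V$. Let $\mathcal O$ be the open set of $z\in\R^n$ for which $\Gamma=[V,z]$ has rank two and $\sum_i\ell_\nu(aV_i+\sigma z_i)$ has a minimizer $(a,\sigma)$ with $\sigma>0$. On $\mathcal O$ define the smooth functions
\begin{gather*}
m=aV+\sigma z,\quad \psi_i=-\ell_\nu'(m_i),\quad D=\operatorname{diag}(\ell''(m_i)),\quad \xi=\psi/|\psi|,\quad P=I-\xi\xi^\top,\\
K=\frac{\sigma}{|\psi|}\,P\big(D-D\Gamma(\Gamma^\top D\Gamma)^{-1}\Gamma^\top D\big)P .
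\end{gather*}
Note that $\xi$ has positive entries and is orthogonal to $V$ and $z$.

On $\cE_\nu$, write the minimizer as $(a,\sigma u)$ with $\sigma\ge0$ and $|u|=1$. Almost surely $\sigma>0$, since otherwise $G^\top$ would annihilate a nonzero vector determined by $V$. Thus $z=Gu\in\mathcal O$. Draw $t=T^2\sim\chi^2_p$ independently of the data, and put
\[
Z=z-T\xi(z),\qquad t_c=\min_s|(sV+Z)_-|^2 .
\]

\begin{lemma}\label{lem:exact}
Fix $V\ne0$ and $2\le p\le n-1$. The map $(z,t)\mapsto(Z,t)$ is a diffeomorphism from $\mathcal O\times(0,\infty)$ onto a set $\mathcal R_\nu\subset\{t\le t_c\}$ that does not depend on $p$.
\begin{enumerate}
\item[(i)] Given $V$, the law of $(Z,t)$ restricted to $\cE_\nu$ has density
\[
1\{(Z,t)\in\mathcal R_\nu\}\ \P(\mathsf b=p-2\mid V,Z,t)\ \prod_i\phi(Z_i).
\]
Here $\mathsf b\in\{0,\dots,n-3\}$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $TK(I+TK)^{-1}$.
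\item[(ii)] Given $(V,z,t)$, the space $\col(A)$ is distributed as $\col[V,z,P\mathsf G]$. Here $\mathsf G$ is an $n\times(p-2)$ matrix whose density with respect to the standard Gaussian law has $L^2$ norm at most $n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:onto}
If the pairs $(V_i,Z_i)$ are i.i.d.\ from $Q$, then w.o.p.\ $(Z,t)\in\mathcal R_\nu$ for all $t\in[\log^2n,\ t_c-n^{2/5}]$.
\end{lemma}

From now on $\nu=0$ unless stated otherwise. Let $M$ be the empirical law of the pairs $(V_i,Z_i)$, and set
\[
s=a/\sigma,\qquad L=T/|\psi|,\qquad\lambda=\sigma L,\qquad k=t/n .
\]
Then \eqref{eq:UWm} holds with $W_i=T\xi_i$. The triple $(s,\sigma,L)$ solves \eqref{eq:sys} for $(M,k)$, and $r=\sigma\sqrt{1+s^2}$.

For any parameters, $W$ is an increasing function of $U$. Differentiating \eqref{eq:UWm} and using $|\ell'''|\le\ell''$ gives
\begin{equation}\label{eq:pi}
\pi:=\frac{dW}{dU}=\frac{\lambda\ell''(m)}{1+\lambda\ell''(m)}\in(0,1),\qquad
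\Big|\frac{d\pi}{dU}\Big|\le\sigma\pi(1-\pi).
\end{equation}
Let $s_n=s_{\gamma_n}$, $U^*=-(s_nV+Z)$ and $\zeta=1\{U^*>0\}+ZU^*_+$. Gaussian integration by parts gives $Q[\pi+ZW]=Q\zeta=0$.

Call a sample \emph{regular} if it satisfies the following two conditions.
\begin{enumerate}
\item[(R1)] $\max_i(|V_i|+|Z_i|)\le\log n$, and the quadratic Wasserstein distance from $M$ to $Q$ is at most $n^{-1/5}$.
\item[(R2)] $|Mf-Qf|\le(\log n)^{10}\big(\sqrt{Q[f^2]/n}+1/n\big)$ for each $f$ among
\[
U^2,\quad U_+^2,\quad VU_+,\quad (U-L)_+,\quad (U-L)_+^2,\quad \pi(1-\pi),\quad \pi+ZW-\zeta,
\]
and for all $|s|\le\log n$, $1/\log n\le L\le\log^2n$ and $1/n\le\sigma\le n$.
\end{enumerate}
An i.i.d.\ sample is regular w.o.p. Indeed, the Wasserstein distance has mean $O(n^{-1/4})$ by \cite[Theorem 1]{FG}. It is an $n^{-1/2}$-Lipschitz function of the sample, and $Q$ is strongly log-concave, so it has Gaussian concentration. On the region $|V|+|Z|\le\log n$, the functions in (R2) are $O(\log^4n)$ and are $n^C$-Lipschitz in the parameters. The complement of this region contributes less than any power of $n$ to $Qf$. Bernstein's inequality on a net of polynomial size now gives (R2).

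The density in Lemma~\ref{lem:exact} is at most $\prod_i\phi(Z_i)$, and w.o.p.\ $|t-p|\le\sqrt n\log n$. Hence the sample constructed from the fit is also regular w.o.p.\ on $\cE$.

The matrix $TK$ differs from $\lambda D$ by a matrix of rank at most four. By interlacing, $\mathsf b$ has mean $\sum_i\pi_i+O(1)$ and variance $N+O(1)$, where $N=\sum_i\pi_i(1-\pi_i)$. By Bernstein's inequality, the density is negligible unless $p$ is near this mean. So w.o.p.\ on $\cE$,
\begin{equation}\label{eq:trace}
\Big|\sum_i\pi_i-p\Big|\le C\big(\sqrt N\log n+\log^2n\big).
\end{equation}

\paragraph{Step 2: the scalar equations.}
Let $M$ be $Q$ or the empirical law of a regular sample. Put $F(s)=M[(sV+Z)_-^2]$, and define the \emph{gap}
\[
\Delta=\min F-k .
\]
For $(M,k)=(Q,\kappa_n)$ the gap is $\eps_n$. For the fit it is $(t_c-t)/n\ge0$.

By (R1), $F(s)\ge c(1+s^2)$, and $F''=2M[V^2;U>0]$ is bounded below on bounded sets. So for bounded $s$,
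\begin{equation}\label{eq:F}
0\le F(s)-\min F\le CF'(s)^2,\qquad F'(s)=-2M[VU_+].
\end{equation}
Since $Q[VU^*_+]=0$, condition (R2) gives $|F'(s_n)|\le\Lambda/\sqrt n$. For regular samples, therefore,
\begin{equation}\label{eq:tc}
t_c=\sum_i(U_i^*)_+^2+O(\Lambda)=nh(\gamma_n)+O(\Lambda\sqrt n).
\end{equation}
In particular, w.o.p.\ on $\cE$,
\begin{equation}\label{eq:crude}
\Delta=\eps_n+O(\Lambda/\sqrt n).
\end{equation}

\begin{lemma}\label{lem:scalar}
For each $n$, let $M$ be $Q$ or the empirical law of a regular sample. Let $(s,\sigma,L)$ solve \eqref{eq:sys}, with $k\to\kappa\in(0,h(\gamma)]$.
\begin{enumerate}
\item[(i)] We have $|s|\le C$, $\sigma\ge c$, $L\ge c$, $W\le C+U_+$ and $M[m_-]\le\log2$. For samples, $L\le C\log n$. If $\kappa<h(\gamma)$, then $(s,\sigma,L)$ converges to the solution for $(Q_\gamma,\kappa)$.
\item[(ii)] If $\kappa=h(\gamma)$, then $\sigma,L\to\infty$, $s\to s_\gamma$, and $W\to U_+$ locally uniformly in $U$. If also $M=Q$ or $\Delta\ge n^{-4/5}$, then $\sigma\sqrt{1+s^2}\sim R(\Delta)$.
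\item[(iii)] For samples with $n^{-4/5}\le\Delta\le n^{-1/4}$, we have $N\le n^{1-c}$ and
\[
\sum_i\pi_i=\Theta-n\Delta+O(n^{1/2-c}),\qquad \Theta:=\sum_i\big(1\{U^*_i>0\}-s_nV_i(U_i^*)_+\big).
\]
\item[(iv)] Take two such sample solutions, of sizes $n$ or $n-1$, with gaps $\Delta,\Delta'\le n^{-1/4}$. If $M'[\ell(m')]\le M[\ell(m)]+n^{-1/4}$, then $\Delta'\le(1+o(1))\Delta+O(n^{-4/5})$.
\end{enumerate}
\end{lemma}

The lemma is deterministic and holds along every sequence of regular samples and solutions. Its error terms are therefore uniform over them. Taking $M=Q$ in (ii) proves Proposition~\ref{prop:growth}.

\paragraph{Step 3: the law of the gap.}
Write $\P_j$ for the model with $j$ features and the same $n$ and $\gamma_n$. Couple these models by keeping $V$ and appending columns to $G$. Then both $\cE_\nu$ and the minimal loss decrease with $j$. Put $x_n=\sqrt n\,\eps_n$ and $J=\lceil\sqrt n/\log n\rceil$.

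Suppose first that $|\eps_n|\le n^{-1/3}$. Let $\mathcal I$ be $[p,p+J)$ or $(p-J,p]$. By Lemma~\ref{lem:exact}, for $y\ge0$,
\[
\sum_{j\in\mathcal I}\P_j(\cE,\sqrt n\Delta\ge y)
=\E\int1\{(Z,t)\in\mathcal R_0,\ t_c-t\ge y\sqrt n\}\,\P(\mathsf b+2\in\mathcal I\mid V,Z,t)\,dt,
\]
where the sample on the right is i.i.d.\ from $Q$.

By the $\chi^2$ tail bound on the left side, we may restrict to $|t-p|\le2\sqrt n\log n$ at cost $o(1)$. We may then restrict to regular samples satisfying Lemma~\ref{lem:onto}, and to $t\le t_c-n^{2/5}$, at cost $O(n^{2/5})=o(J)$. All remaining pairs $(Z,t)$ lie in $\mathcal R_0$, and by \eqref{eq:tc} they have $n^{-3/5}\le\Delta\le n^{-1/4}$. Lemma~\ref{lem:scalar}(iii) and Bernstein's inequality then show that w.o.p.
\[
\mathsf b+2=\Theta-(t_c-t)+O(n^{1/2-c}).
\]
Up to $o(J)$, the integral is therefore the length of the set
\[
\{t:\ t_c-t\ge y\sqrt n,\quad\Theta-(t_c-t)\in\mathcal I,\quad|t-p|\le2\sqrt n\log n\}.
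\]

The summands of $\Theta$ equal $\zeta+(U^*_+)^2$, so their mean is $h(\gamma_n)$. Since $Q[VU_+^*]=0$, it follows that $Q(U^*>0)=h(\gamma_n)$ and that their variance tends to $\tau_\gamma^2$. Also $\Theta-t_c=O_P(\sqrt n)$ by \eqref{eq:tc}, so the third constraint follows from the second with probability tending to one. The length is always at most $J$. Without the third constraint, it is $J$ if $\Theta\ge p+y\sqrt n+J$, and zero if $\Theta\le p+y\sqrt n-J$. The central limit theorem gives, uniformly in $y\ge0$,
\[
\frac1J\sum_{j\in\mathcal I}\P_j(\cE,\sqrt n\Delta\ge y)=\Phi\Big(\frac{x_n-y}{\tau_\gamma}\Big)+o(1).
\]

We now remove the average. Let $j\le j'$ be within $J$ of $p$. By Lemma~\ref{lem:scalar}(iv) and the coupling, w.o.p.\ on the event that the larger model has an MLE, the gaps satisfy $\Delta_{j'}\le(1+o(1))\Delta_j+O(n^{-4/5})$. Using both choices of $\mathcal I$, we obtain for some $\delta_n\to0$, uniformly in $y\ge0$,
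\begin{equation}\label{eq:window}
\Phi\Big(\frac{x_n-(1+\delta_n)y}{\tau_\gamma}\Big)-o(1)\le\P_p(\cE,\sqrt n\Delta\ge y)\le\Phi\Big(\frac{x_n-(1-\delta_n)y}{\tau_\gamma}\Big)+o(1).
\end{equation}
Taking $y=0$ gives the formula for $\P(\cE)$. It extends to $|\eps_n|>n^{-1/3}$ by monotonicity in $p$.

Now assume $\liminf\P(\cE)>0$. Passing to subsequences, we may suppose that $x_n\to x\in(-\infty,\infty]$, and that $\eps_n>n^{-1/3}$ either for all $n$ or for none.

If $\kappa<h(\gamma)$, Lemma~\ref{lem:scalar}(i) gives $r/\eta_n\to1$ in probability. Let $\kappa=h(\gamma)$. If $x=\infty$, then $\Delta/\eps_n\to1$ in probability by \eqref{eq:crude} or \eqref{eq:window}. If $x$ is finite, \eqref{eq:window} shows that $\sqrt n\Delta$ converges in law to $\Xi$ given $\cE$. In both cases $\sqrt n\Delta$ is bounded away from zero in probability, so $r/R(\Delta)\to1$ by Lemma~\ref{lem:scalar}(ii). This proves (b) and (c) with $r$ in place of $\he$. It also proves $\P(\cE,\ r>\sqrt n)\to0$.

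\paragraph{Step 4: the LOO estimator.}
For a set $\mathcal D$ of one or two indices, let $r_{\mathcal D}$ and $u_{\mathcal D}$ be the norm and direction of the MLE without those observations. If that MLE does not exist, put $r_{\mathcal D}=\infty$, and let $u_{\mathcal D}$ be a unit vector with $A_j^\top u_{\mathcal D}\ge0$ for all $j\notin\mathcal D$, chosen as a symmetric measurable function of those rows. It suffices to prove that, in probability,
\begin{equation}\label{eq:loo}
\max_i|r_i/r-1|\to0\ \text{ given }\cE,\qquad |u_1-u_{12}|\to0 .
\end{equation}
Indeed, each $(A_i^\top u_i)^2$ is $\chi^2_1$, and $(A_1^\top u_{12})^2$ and $(A_2^\top u_{12})^2$ are independent $\chi_1^2$ variables. Since $A_1$ is independent of $u_1-u_{12}$, the second claim gives $A_1^\top(u_1-u_{12})\to0$ in $L^4$, and likewise for the index 2. So the covariances of the exchangeable variables $(A_i^\top u_i)^2$ tend to zero, and their average tends to one. The first claim then gives $n^{-1}\sum_ir_i^2(A_i^\top u_i)^2/r^2\to1$, which is (a).

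\emph{Case $\kappa<h(\gamma)$.} For a small fixed $\theta$, a union bound shows that w.o.p.\ every set of at least $(1-\theta)n$ rows of $A$ has least singular value at least $c\sqrt n$. Also $\|A\|\le3\sqrt n$ w.o.p. For $b$ in a fixed ball, all but $\theta n/2$ of the margins $A_j^\top b$ are therefore bounded. Hence every loss with one or two terms deleted is $cn$-strongly convex on that ball. Its gradient at $\hb$ is $O(\sqrt n)$, and $r$ is bounded. So its minimizer exists and lies within $C/\sqrt n$ of $\hb$. As $r\ge c$, \eqref{eq:loo} follows.

\emph{Case $\kappa=h(\gamma)$.} We have $x_-\le\ell(x)$, and the minimal loss is at most $n\log2$. The deleted rows are independent of $u_{\mathcal D}$. So w.o.p., for all $\mathcal D$,
\begin{equation}\label{eq:l1}
\|(Au_{\mathcal D})_-\|_1\le n/r_{\mathcal D}+2\log n .
\end{equation}
By Lemma~\ref{lem:scalar}(ii), $r_1$ and $r_{12}$ tend to infinity in probability. The second claim in \eqref{eq:loo} now follows from the next lemma.

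\begin{lemma}\label{lem:thin}
Let $\kappa=h(\gamma)$ and $\delta_n\to0$. The diameter of $\{u:|u|=1,\ \|(Au)_-\|_1\le\delta_nn\}$ tends to zero in probability.
\end{lemma}

For the first claim, we begin by ruling out that one deletion makes the data separable or nearly so. Let $\nu=n^{-2/3}$. Summing Lemma~\ref{lem:exact}(i) over all dimensions shows that $\sum_{j=2}^{n-1}\P_j(\cE_\nu)$ is the expected length of $\{t:(Z,t)\in\mathcal R_\nu\}$ for an i.i.d.\ sample, and likewise for $\cE$. By Lemmas~\ref{lem:exact} and~\ref{lem:onto},
\[
\sum_{j=2}^{n-1}\P_j(\cE\setminus\cE_\nu)\le2n^{2/5}=o(J).
\]
So some $j\in[p,p+J)$ has $\P_j(\cE\setminus\cE_\nu)=o(1)$. By monotonicity and the formula for $\P(\cE)$,
\[
\P_p(\cE_\nu)\ge\P_j(\cE_\nu)=\P_j(\cE)-o(1)=\P_p(\cE)-o(1).
\]
We may thus work on $\cE_\nu$.

Gordon's inequality gives $\E\min_{|u|=1}\|\mathbf Xu\|_1\ge n\sqrt{2/\pi}-\sqrt{np}$, with $\pi$ here the usual constant. Since $\kappa\le1/2$, Gaussian concentration shows that w.o.p.\ $\|Au\|_1=\|\mathbf Xu\|_1\ge cn$ for all unit $u$. With \eqref{eq:rec} this yields $\|(Au)_-\|_1\ge cn^{1/3}$. Then \eqref{eq:l1} gives $\max_ir_i\le Cn^{2/3}$. In particular all LOO fits exist.

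The minimal total loss is at least its value without observation $i$, and exceeds that value by at most $\ell(r_iA_i^\top u_i)\le Cn^{2/3}\log n$. So the average losses differ by at most $n^{-1/4}$. Apply Step 1 to each LOO problem, with a union bound, and call the gaps $\Delta_{-i}$. If $\eps_n>n^{-1/3}$, then $\Delta_{-i}/\Delta\to1$ uniformly in $i$ by \eqref{eq:crude}. Otherwise the same follows from Lemma~\ref{lem:scalar}(iv), applied in both directions, because $\sqrt n\Delta$ is bounded away from zero in probability. Lemma~\ref{lem:scalar}(ii) now gives $r_i\sim R(\Delta_{-i})\sim R(\Delta)\sim r$ uniformly in $i$. This proves \eqref{eq:loo}. \qed

\subsection{Error of SLOE}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The first assertion was proved in Step 3. For the second, condition on $(V,z,t)$. Assume that the sample is regular, that $|t-p|\le\sqrt n\log n$, that \eqref{eq:trace} holds, and that $r\le\sqrt n$. By Lemma~\ref{lem:scalar}(i),
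\[
c\le\sigma\le r\le C\sigma,\qquad c\le\lambda\le\Lambda r,\qquad \xi_i=W_i/T\le\Lambda/\sqrt n .
\]
We have $(2Y_i-1)S_i=m_i-\omega_i\psi_i$ and $m_i-\lambda\psi_i=-\sigma U_i$. By (R2), $\sigma^2M[U^2]=r^2(1+O(\Lambda/\sqrt n))$. By the triangle inequality, it suffices to show that w.o.p.
\begin{equation}\label{eq:goal}
\frac1n\sum_i\psi_i^2(\omega_i-\lambda)^2\le\Lambda r^3/n .
\end{equation}

First we bound $N$ from below. By (R1), $Q\pi=-Q[ZW]=k+o(1)$, which is bounded away from $0$ and $1$. Under $Q$, the variable $U$ is log-concave with bounded variance. It therefore satisfies Cheeger's inequality $\E|f(U)-\E f(U)|\le C\E|f'(U)|$ \cite{Bob}. With \eqref{eq:pi},
\[
c\le Q\pi\,(1-Q\pi)=Q[\pi(1-\pi)]+\operatorname{var}_Q(\pi)\le(1+C\sigma)\,Q[\pi(1-\pi)].
\]
By (R2), $N\ge cn/r$. The next lemma shows that this effective dimension controls the weights.

\begin{lemma}\label{lem:lev}
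Let $\Psi\succeq0$ be $n\times n$, let $v$ be a unit vector, and let $\mathsf G$ be an $n\times q$ standard Gaussian matrix. Put $N_\Psi=\tr\Psi(I+\Psi)^{-2}$. Suppose that $\delta\to0$, $\delta^2N_\Psi\ge\log^2n$ and $|\tr\Psi(I+\Psi)^{-1}-q|\le\delta N_\Psi$. Then w.o.p.
\[
1-C\delta-C\sqrt{v^\top\Psi v}\ \le\ \sup_{0\ne y\in\col(\mathsf G)}\frac{(v^\top y)^2}{y^\top\Psi y}\ \le\ 1+C\delta .
\]
\end{lemma}

Take $q=p-2$ and $\delta=\log^2n\,\sqrt{r/n}$. By \eqref{eq:trace} and interlacing, the hypotheses hold for every $\Psi\succeq0$ that differs from $\lambda D$ by bounded rank. By the Cauchy--Schwarz inequality, the conclusion also holds w.o.p.\ for the matrix $\mathsf G$ of Lemma~\ref{lem:exact}(ii).

Let $D^{(i)}$ be $D$ with its $i$th entry set to zero. Then
\[
\omega_i=\sup_{0\ne y\in\col(A)}\frac{y_i^2}{y^\top D^{(i)}y}.
\]
For a lower bound, restrict to $\col(P\mathsf G)$, and use $\Psi=\lambda PD^{(i)}P$ and $v=Pe_i/|Pe_i|$. Here $|Pe_i|^2=1-\xi_i^2$ and $v^\top\Psi v\le C\lambda\xi_i^2$. Hence $\omega_i/\lambda\ge1-\Lambda\sqrt{r/n}$.

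For an upper bound, let $\Pi=\Gamma(\Gamma^\top D^{(i)}\Gamma)^{-1}\Gamma^\top D^{(i)}$ and $\rho_i=e_i^\top\Gamma(\Gamma^\top D^{(i)}\Gamma)^{-1}\Gamma^\top e_i$. The space $\col(A)$ is the $D^{(i)}$-orthogonal sum of $\col(\Gamma)$ and $(I-\Pi)\col(P\mathsf G)$. So $\omega_i$ is the sum of the two corresponding suprema, and the first of these is $\rho_i$. For the second, use $\Psi=\lambda P(I-\Pi)^\top D^{(i)}(I-\Pi)P$, with $v$ proportional to $P(I-\Pi)^\top e_i$. The vector $\Pi^\top e_i$ has zero $i$th entry and squared norm at most $\rho_i$, so $|P(I-\Pi)^\top e_i|^2\le1+\rho_i$. Thus $\omega_i\le\rho_i+\lambda(1+\rho_i)(1+C\delta)$. Together, w.o.p.\ for all $i$,
\begin{equation}\label{eq:omega}
|\omega_i/\lambda-1|\le\Lambda\sqrt{r/n}+C\rho_i .
\end{equation}

To bound $\rho_i$, we use the observations in the strip $1\le U\le2$. If $\kappa=h(\gamma)$, Lemma~\ref{lem:scalar}(ii) shows that $\ell''(m)\ge c/L$ and $m=\log L-\log U+o(1)$ there. The functions $1,V,\log U$ are linearly independent on the strip. If $\kappa<h(\gamma)$, then $\ell''(m)\ge c$ there, and $m$ converges to a function strictly increasing in $Z$. In both cases (R1) gives
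\[
M[(b_1V+b_2m)^2;\ 1\le U\le2]\ge c|b|^2\qquad(b\in\R^2),
\]
and a single observation contributes at most $\Lambda|b|^2/n$ to the left side. So $\sum_{j\ne i}D_{jj}(b_1V_j+b_2m_j)^2\ge n|b|^2/\Lambda$. As $\col(\Gamma)=\operatorname{span}(V,m)$, we obtain $\rho_i\le\Lambda(1+m_i^2)/n$.

Finally, $\psi_i^2m_i^4\le C$ when $m_i\ge0$, while $|m_i|\le\Lambda r$ and $M[m_-]\le\log2$. Hence $n^{-1}\sum_i\psi_i^2m_i^4\le\Lambda r^3$. By \eqref{eq:omega}, the left side of \eqref{eq:goal} is at most $\Lambda r^2(r/n+r^3/n^2)$. Since $r\le\sqrt n$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound and Testing}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $\gamma>0$ we have $\E V>0$, and so $s_\gamma>0$. By the envelope theorem, $h$ is continuously differentiable with
\[
h'(\gamma)=\int2vg'(\gamma v)\,\E(s_\gamma v+Z)_-^2\,\phi(v)\,dv .
\]
This is negative, because $g'$ is even and the expectation strictly decreases in $v$. Under $\beta'=(1-n^{-1/2})\beta$, the limit $x$ becomes $x'=x+\gamma|h'(\gamma)|$. By Proposition~\ref{prop:growth}, the two targets have limiting ratio $x/x'\ne1$.

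The log likelihood ratio of one observation is at most $C|V_i|/\sqrt n$ in absolute value. So the $\chi^2$ divergence is $O(1/n)$ per observation and $O(1)$ for the sample. Thus events whose probability vanishes under $\beta$ also have vanishing probability under $\beta'$. Since $\P(\cE)$ is bounded below under both, an estimator consistent under $\beta$ stays close to the wrong target under $\beta'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
We have $p\widehat\sigma^2=\sum_i\omega_i^2\psi_i^2$ and $\lambda^2|\psi|^2=\sigma^2t$. So \eqref{eq:goal} gives $\widehat\sigma/\sigma\to1$. As $\beta_j=0$, the vectors $\Sigma^{-1/2}e_j$ and $\Sigma^{1/2}\beta$ are orthogonal. Hence, as in \cite{ZSC}, $\hb_j=\sigma(\Sigma^{-1})_{jj}^{1/2}\,v^\top u$ for a fixed unit vector $v\in\R^{p-1}$. By rotation invariance of $G$, the vector $u$ is uniform on the sphere given $\cE$. So $\sqrt p\,v^\top u$ is asymptotically standard normal. Finally, $(\Sigma^{-1})_{jj}/[(\mathbf X^\top\mathbf X)^{-1}]_{jj}$ is $\chi^2_{n-p+1}$, and Slutsky's theorem applies.
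\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Differentiate $\Gamma^\top\psi=0$ along a direction $\dot z\perp\xi$. This gives $\Gamma^\top\dot\psi=0$, where $\dot\psi=-D(\sigma\dot z+\Gamma(\dot a,\dot\sigma)^\top)$. Solving for $(\dot a,\dot\sigma)$ yields $\dot\xi=P\dot\psi/|\psi|=-K\dot z$. The derivative of $\xi$ maps all of $\R^n$ into $\xi^\perp$. So for fixed $T$, the map $z\mapsto Z$ has Jacobian $\det(I+TK)>0$.

Suppose $z$ and $z'$ have the same image. Since $\xi^\top V=0$ and $\xi^\top Z=-T$, we have $\xi^\top m'=\sigma'T(\xi^\top\xi'-1)\le0=\xi^\top m$. If $m\ne m'$, strict convexity gives $\sum\ell_\nu(m_i')>\sum\ell_\nu(m_i)$, and symmetry gives the reverse inequality. So $m=m'$, whence $\xi=\xi'$ and $z=z'$. Also $T=-\xi^\top(sV+Z)\le|(sV+Z)_-|$ for every $s$, so $t\le t_c$.

Put $q=p-2$. Consider the tangent vector field $u\mapsto G^\top\xi(Gu)$ on $\{u\in S^q:Gu\in\mathcal O\}$. A point $u$ is a zero exactly when $(a,\sigma u)$ solves the full score equations. So almost surely the field has one zero on $\cE_\nu$ and none otherwise.

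For fixed $u$, let $O$ be a matrix whose columns are an orthonormal basis of $u^\perp$. Then $z=Gu$ and $B=GO$ are independent and standard Gaussian. In this basis the field equals $B^\top\xi(z)$. It is a submersion as a function of $G$, and its law given $z$ is $N(0,I_q)$. Conditionally on its vanishing, $B=P\mathsf G$ with $\mathsf G$ standard Gaussian, and its derivative in $u$ is $-B^\top KB=-\mathsf G^\top K\mathsf G$.

We apply the Kac--Rice formula, which here is the coarea formula for the two projections of the manifold of pairs $(u,G)$ at which the field vanishes. For any measurable $f\ge0$ it gives
\begin{equation}\label{eq:KR}
\E[f(z,\col A);\cE_\nu\mid V]=\frac{|S^q|}{(2\pi)^{q/2}}\int_{\mathcal O}\E\big[f(z,\col[V,z,P\mathsf G])\det(\mathsf G^\top K\mathsf G)\big]\prod_i\phi(z_i)\,dz .
\end{equation}
In the normalizing constants of this proof, $\pi$ has its usual meaning.

Let $k_1,\dots,k_n$ be the eigenvalues of $K$, and let $\mathsf e_q(K)$ be their $q$th elementary symmetric polynomial. In an eigenbasis, the Cauchy--Binet formula reads $\det(\mathsf G^\top K\mathsf G)=\sum_{|\mathcal S|=q}\det(\mathsf G_{\mathcal S})^2\prod_{j\in\mathcal S}k_j$. Each squared minor is distributed as a product of independent $\chi^2_1,\dots,\chi^2_q$ variables. It has mean $q!$ and $L^2$ norm $q!\sqrt{(q+1)(q+2)/2}\le n\,q!$. So the determinant has mean $q!\,\mathsf e_q(K)$, and by Minkowski's inequality its $L^2$ norm is at most $n$ times this. This proves (ii).

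For (i), multiply the density of $z$ given by \eqref{eq:KR} by the $\chi^2_{q+2}$ density
\[
\tfrac12|S^{q+1}|(2\pi)^{-(q+2)/2}\,T^qe^{-t/2}.
\]
We have $|S^q|\,|S^{q+1}|\,q!=2(2\pi)^{q+1}$ and $|Z|^2=|z|^2+t$. So the product equals $\mathsf e_q(TK)\prod_i\phi(Z_i)$. Dividing by the Jacobian leaves the factor $\mathsf e_q(TK)/\det(I+TK)$, which is $\P(\mathsf b=q\mid V,Z,t)$. Finally, $K$ annihilates $V$, $z$ and $\xi$, so $\mathsf b\le n-3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onto}]
Assume that the sample is regular. Then $t_c\le n$ and $\sum_i(\pm V_i)_-\ge cn$, so the fit on $V$ alone exists. Let $\xi_0$ be its normalized residual vector. It is independent of $Z$, so we may also assume $|\xi_0^\top Z|<\log n$. For $t$ in the stated range, minimize $\sum_i\ell_\nu(m_i)$ over the closed convex cone
\[
\{(a,\sigma,m):\ |m-aV-\sigma Z|\le T\sigma\}.
\]

The minimum is attained unless some nonzero point of the cone has $\sum(m_i)_-\le\nu\sum m_i$. Such a point cannot have $\sigma=0$, so scale it to have $\sigma=1$, and put $\mathsf x=aV+Z$. Since $|m-\mathsf x|\le\sqrt n$, we have $c|a|n-Cn\le\sum(m_i)_-\le C\nu n(1+|a|)$. Hence $|a|\le C$ and $\sum(m_i)_-\le Cn^{1/3}$. Then
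\[
|\mathsf x_-|^2=\mathsf x_-^\top(m-\mathsf x)-\mathsf x_-^\top m\le T|\mathsf x_-|+Cn^{1/3}\log n .
\]
This gives $t_c\le|\mathsf x_-|^2\le t+Cn^{1/3}\log n$, a contradiction. So a minimizer exists.

The minimizer has $\sigma>0$. Otherwise it would be the fit on $V$ alone, and the feasible direction $(0,1,Z+T\xi_0)$ would decrease the loss, because $\xi_0^\top Z+T>0$. Write $m=aV+\sigma(Z+Tv)$ with $|v|\le1$. Optimality in $v$ gives $v=\psi/|\psi|$. Optimality in $(a,\sigma)$ says that $m$ is the fit on $V$ and $z=Z+Tv$. The vector $z$ is not a multiple of $V$, since $t<t_c$. Thus $z\in\mathcal O$ and $Z=z-T\xi(z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
By (R1), $M\to Q_\gamma$ in quadratic Wasserstein distance. In particular $V^2+Z^2$ is uniformly integrable. Write $\psi=W/L$.

\emph{Bounds.} Convexity gives $\ell(m)+\psi m\le\log2$. Since $M[\psi m]=0$, we get $M[m_-]\le M[\ell(m)]\le\log2$. As $m_-=\sigma(U-W)_+$,
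\begin{equation}\label{eq:apriori}
c\sqrt{1+s^2}\le M[U_+]\le\sqrt k+1/\sigma .
\end{equation}
Suppose $\sigma\to0$ along a subsequence. Then $a=s\sigma$ is bounded, and $m-aV=\sigma(Z+W)\to0$ in $L^2(M)$. So $M[\psi Z]\to0$ while $M[\psi^2]\ge c$. This contradicts $M[\psi Z]=-(kM[\psi^2])^{1/2}$. Hence $\sigma\ge c$, and $|s|\le C$ by \eqref{eq:apriori}.

Next, $L\ge\sqrt k$ because $W<L$. As a function of $U$, $W$ is increasing and $1$-Lipschitz, with $W(0)^2M(U>0)\le k$. So $W\le C+U_+$. In a sample, some $m_i\le0$, and for this index $L/2\le W_i\le U_i\le C\log n$.

\emph{Limits.} If $\sigma$ is bounded along a subsequence, then so is $M[m^2]$, and hence so is $L=(k/M[\psi^2])^{1/2}$. Every limit point then solves \eqref{eq:sys} for $(Q_\gamma,\kappa)$. By \cite[Theorem 2.7]{KB}, $\kappa<h(\gamma)$ and the limit point is unique.

Suppose instead that $\sigma\to\infty$ along a subsequence. Then $M[(U-W)_+]\to0$, and $M[(U-W)_+^2]\to0$ by uniform integrability. Also
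\[
M[(W-U_+)_+^2]\le M[W(W-U)_+]=M[W(U-W)_+]\to0 .
\]
So $W-U_+\to0$ in $L^2(M)$, and locally uniformly because both functions are Lipschitz. It follows that $L\to\infty$, $F'(s)\to0$ and $F(s)-k\to0$. Hence $s\to s_\gamma$ and $\kappa=h(\gamma)$. This dichotomy proves (i) and the first part of (ii). From now on $\kappa=h(\gamma)$.

\emph{Tail moments.} Let $v^2=1+s^2$. Under $Q$, the density of $U$ is
\[
f(u)=(2/v)\,\phi(u/v)\,\E g\big(\gamma_n(Z/v-su/v^2)\big).
\]
Since $|(\log g)'|\le1$, we have $(\log f)'(u)=-u/v^2+O(1)$. Therefore the moments $I_j=Q[(U-L)_+^j]$ satisfy
\begin{equation}\label{eq:tail}
I_j\sim j!\,f(L)(v^2/L)^{j+1},\qquad\log(1/I_j)\sim L^2/(2v^2).
\end{equation}
Put $\widehat I_j=M[(U-L)_+^j]$. By (R2) and $I_{2j}\le I_j$, for $j=1,2$,
\[
\widehat I_j=(1+o(1))I_j+O(\Lambda/n),\qquad M(U>L/2)\le M[(U-L/3)_+]\le e^{-cL^2}+\Lambda/n .
\]
The terms $\Lambda/n$ are absent when $M=Q$.

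\emph{Approximating $W$.} With $\varrho=\log(\sigma L)/\sigma=o(L)$, we claim that
\begin{equation}\label{eq:clip}
|W-\min(U_+,L)|\le\varrho .
\end{equation}
If $W\le1/\sigma$, then $m>0$, so $U<W$ and the claim holds. If $L-W\le1/\sigma$, then $U>W$ and it holds again. Otherwise $\sigma|W-U|=|\log(L/W-1)|\le\log(\sigma L)$, and projecting $U$ onto $[0,L]$ only brings it closer to $W$.

\emph{The equation for $\sigma$.} Let $\mu=Q_\gamma[(s_\gamma V+Z)_-]$. The function $Wm_+/\log L$ is at most $W+1$ and tends to $U_+$ locally uniformly. So $M[Wm_-]=M[Wm_+]\sim\mu\log L$. Since $m<0$ implies $U>L/2$, \eqref{eq:clip} gives
\begin{equation}\label{eq:balance}
\sigma(L-\varrho)\widehat I_1\le(1+o(1))\mu\log L\le\sigma L\widehat I_1+L\log(\sigma L)\,M(U>L/2).
\end{equation}

\emph{The equation for $\Delta$.} Since $M[WU]=M[W^2]=k$,
\[
F(s)-k=M[(U_+-W)^2]+2M[WU_-].
\]
On $\{U<0\}$ we have $W\le\varrho$, and so $WU_-\le W\log(L/W)/\sigma\le\varrho^2$. By \eqref{eq:clip}, $U_+-W=(U-L)_++O(\varrho)$. The Cauchy--Schwarz inequality and $M[V^2;U>L]\to0$ give
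\begin{equation}\label{eq:Fprime}
|F'(s)|=2|M[V(U_+-W)]|\le o(\widehat I_2^{1/2})+C\varrho .
\end{equation}
With \eqref{eq:F}, we conclude that
\begin{equation}\label{eq:gap}
\Delta=(1+o(1))\widehat I_2+O(\varrho\widehat I_1+\varrho^2).
\end{equation}

\emph{Proof of (ii).} Suppose first that $M$ is a sample and $I_1<n^{-9/10}$. Then $c\sqrt{\log n}\le L\le C\log n$. The right inequality in \eqref{eq:balance} gives $1\le\Lambda\sigma n^{-9/10}+n^{-c}\log(\sigma L)$, which forces $\sigma\ge n^{4/5}$. Then $\Delta\le Cn^{-9/10}$ by \eqref{eq:gap}. We call this the degenerate case. It is excluded when $\Delta\ge n^{-4/5}$.

In all other cases $\widehat I_j\sim I_j$ and $M(U>L/2)\le e^{-cL^2}$. The left inequality in \eqref{eq:balance} gives $\log\sigma\le CL^2$, so the last term of \eqref{eq:balance} tends to zero. Hence
\[
\sigma\sim\frac{\mu\log L}{LI_1},\qquad\varrho\le L^3I_1,\qquad\Delta\sim I_2 .
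\]
By \eqref{eq:tail}, $LI_1\sim I_2L^2/(2v^2)\sim\Delta\log(1/\Delta)$ and $\log L\sim\frac12\log\log(1/\Delta)$. Thus $v\sigma\sim R(\Delta)$.

\emph{Proof of (iii).} Let $M$ be a sample with $\Delta\le n^{-1/4}$. Whether or not it is degenerate, the preceding bounds give $L^2\ge c\log n$ and $\varrho+\widehat I_2+I_4+Q(U>L)\le n^{-c}$. By \eqref{eq:Fprime} and the strong convexity of $F$, also $|s-s_n|\le n^{-c}$. By \eqref{eq:clip}, $Q[(W-U_+^*)^4]\le n^{-c}$ and
\[
\int_{-\infty}^L|\pi(u)-1\{u>0\}|\,du=2W(0)+L-W(L)\le3\varrho .
\]
So $\pi(1-\pi)$ and $\pi+ZW-\zeta$ have $L^2(Q)$ norm at most $n^{-c}$, and the second has mean zero. If also $\Delta\ge n^{-4/5}$, then $\sigma\le n$ by (ii), and (R2) applies. Since $\sum_iZ_iW_i=-nk$, we obtain $N\le n^{1-c}$ and $\sum_i\pi_i=nk+\sum_i\zeta_i+O(n^{1/2-c})$. Substituting $nk=t_c-n\Delta$ and using \eqref{eq:tc} proves (iii).

\emph{Proof of (iv).} Let $\Ent$ be the binary entropy function, so that $\ell(m)+\psi m=\Ent(\psi)$. It is H\"older continuous. By \eqref{eq:clip}, (R1) and $|s-s_n|\le n^{-c}$,
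\[
M[\ell(m)]=M[\Ent(W/L)]=e(L)+O(n^{-c}),\qquad e(L):=Q\big[\Ent(\min(U^*_+/L,1))\big].
\]
For large $L$,
\[
e'(L)=-L^{-2}\,Q\big[U^*\log(L/U^*-1);\ 0<U^*<L\big]\le-L^{-2}.
\]
As $L,L'\le C\log n$, the assumption on the losses implies $L'\ge L-n^{-c}$.

In both the degenerate and the nondegenerate case, $\Delta=(1+o(1))I_2+O(n^{-4/5})$. By the formula for $(\log f)'$, shifting $L$ by $n^{-c}$ changes $I_2$ by a factor $1+o(1)$. Also $|U-U^*|\le n^{-c}$ outside the set $\{|V|>\log n\}$, whose contribution is negligible. Therefore
\[
\Delta=(1+o(1))\,Q[(U^*-L)_+^2]+O(n^{-4/5}),
\]
and likewise for $\Delta'$. Together with $L'\ge L-n^{-c}$, this proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $b=Q_\gamma[(s_\gamma V+Z)_+]/\sqrt{1+s_\gamma^2}>0$, and write $\bar y$ for the average of the entries of $y$. Fix $\delta>0$ and set
\[
\mathcal S=\{y\in\R^n:\ |y|\le3\sqrt n,\ \|y_-\|_1\le\sqrt{\delta_n}\,n,\ |\bar y-b|\ge\delta\}.
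\]
Fix $(a,\sigma)$ with $a^2+\sigma^2=1$ and $\sigma\ge0$. Let $Z\in\R^n$ and $Z'\in\R^{p-1}$ be fresh standard Gaussian vectors, and put $\mathsf x=aV+\sigma Z$. For $y\in\mathcal S$,
\[
|y-\mathsf x|^2\ge|\mathsf x_-|^2+|y-\mathsf x_+|^2-2\mathsf x_-^\top y_- .
\]
Truncating $\mathsf x_-$ at a large constant shows that the last term is $o_P(n)$, uniformly on $\mathcal S$. So, with expectations under $Q_\gamma$,
\[
\dist(\mathsf x,\mathcal S)^2/n\ge\E(aV+\sigma Z)_-^2+\big(\delta-|\E(aV+\sigma Z)_+-b|\big)_+^2-o_P(1).
\]
The first term is at least $\kappa\sigma^2$. Equality holds only if $\sigma>0$ and $a/\sigma=s_\gamma$, and there the second term is $\delta^2$. By compactness, the two terms sum to at least $\kappa\sigma^2+c_\delta$, where $c_\delta>0$ does not depend on $(a,\sigma)$.

Write the distance as a minimum over $y$ of a maximum over unit vectors. Gordon's comparison inequality, in the form that needs no convexity (see \cite{TOH}), gives for every $d$
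\[
\P\Big(\min_{|w|=\sigma}\dist(aV+Gw,\mathcal S)\le d\Big)\le2\,\P\big(\dist(\mathsf x,\mathcal S)-\sigma|Z'|\le d\big).
\]
So the minimum exceeds $c_\delta'\sqrt n$ with probability tending to one. A finite net in $(a,\sigma)$ and the bound $\|A\|\le3\sqrt n$ show that, with probability tending to one, no unit vector $u$ has $Au\in\mathcal S$. As $\delta$ was arbitrary, $\overline{Au}=b+o_P(1)$ uniformly over unit $u$ with $\|(Au)_-\|_1\le\sqrt{\delta_n}\,n$.

Now take $u,u'$ in the set of the lemma. Then $\overline{A(u+u')}=2b+o_P(1)$, so $|u+u'|\ge c$. By subadditivity of the negative part, the previous conclusion also applies to $(u+u')/|u+u'|$. Hence $|u+u'|\to2$ and $|u-u'|\to0$, uniformly in the pair.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
Write $N=N_\Psi$, and let $\Omega$ be the supremum. By interlacing, the hypotheses persist, with $\delta$ doubled, under bounded-rank changes of $\Psi$ and bounded changes of $q$.

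Suppose first that $\Psi v=0$. Let $k_1,\dots,k_d$ be the nonzero eigenvalues of $\Psi$, and put $f(y)=\sum_jk_jy/(1+k_jy)$. Then $f'\ge N/4$ on $[0,2]$ and $N\le f(1)\le d-N$. In particular $1\le q<d$. We have $\Omega=g_0^\top H^{-1}g_0$, where $H=\sum_{j=1}^dk_jg_jg_j^\top$ and $g_0,\dots,g_d$ are independent $N(0,I_q)$ vectors.

\emph{Lower bound.} Let $\alpha_0=\delta N$ and $\theta=\delta\sqrt N\,\|(H+\alpha_0I)^{-1}\|_F$. For $\alpha\in\{\alpha_0,2\alpha_0\}$ put
\[
y_\alpha=\tr(H+\alpha I)^{-1},\qquad w_j=g_j^\top(H-k_jg_jg_j^\top+\alpha I)^{-1}g_j\quad(0\le j\le d,\ k_0=0).
\]
Removing one term changes the resolvent by a rank-one matrix of norm at most $1/\alpha$. The Hanson--Wright inequality, with failure probability $2e^{-\delta^2N}$ for each $j$, shows that w.o.p.\ $|w_j-y_\alpha|\le e:=C(\theta+\delta)$ for all $j$. The Sherman--Morrison formula gives $q-\alpha y_\alpha=\sum_jk_jw_j/(1+k_jw_j)$, and so
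\[
f\big((y_\alpha-e)_+\big)\le q-\alpha y_\alpha\le f(y_\alpha+e).
\]
The left inequality gives $y_\alpha\le1+e+4\delta$. As $\theta^2\le\delta y_{\alpha_0}$, this implies $y_\alpha\le2$. The right inequality then gives $y_\alpha\ge1-e-C\delta$. Hence
\[
\frac{\theta^2}{2\delta}=\frac{\alpha_0}2\tr(H+\alpha_0I)^{-2}\le y_{\alpha_0}-y_{2\alpha_0}\le C(\theta+\delta).
\]
So $\theta\le C\delta$, and $\Omega\ge w_0\ge1-C\delta$.

\emph{Upper bound.} By least squares duality, $\Omega=\min\{\sum_{j\ge1}y_j^2/k_j:\ g_0+\sum_{j\ge1}y_jg_j=0\}$. So $1/\Omega$ is the supremum of $y_0^2/\sum_{j\ge1}k_j^{-1}y_j^2$ over the subspace $\{y\in\R^{d+1}:\sum_{j\ge0}y_jg_j=0\}$. This subspace is uniformly distributed and has dimension $d+1-q$. Thus $1/\Omega$ is an instance of the same problem, with eigenvalues $1/k_j$ and dimension $d+1-q$. Inverting the eigenvalues preserves $N$ and replaces $f(1)$ by $d-f(1)$. So the lower bound applies and gives $1/\Omega\ge1-C\delta$.

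\emph{General $v$.} The matrix $\Psi-\Psi vv^\top\Psi/(v^\top\Psi v)$ lies between $0$ and $\Psi$ and annihilates $v$. Replacing $\Psi$ by it can only increase $\Omega$, which gives the upper bound. For the lower bound, let $\Omega'$ be the supremum for $(I-vv^\top)\Psi(I-vv^\top)$. Since
\[
\Omega^{-1/2}=\min\{|\Psi^{1/2}y|:\ y\in\col(\mathsf G),\ v^\top y=1\},
\]
the triangle inequality gives $\Omega^{-1/2}\le(\Omega')^{-1/2}+\sqrt{v^\top\Psi v}\le1+C\delta+\sqrt{v^\top\Psi v}$.
\end{proof}

\end{document}
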